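# Stability Factors Below One for Committee Lotteries in Approval-based Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approval-based election, a lottery over committees of size $K$ is *stable* if every nonempty committee $T$ is preferred to the outcome by less than a $|T|/K$ fraction of the voters in expectation. We ask whether this bound can be multiplied by a constant factor *below* one. We prove that it can, against deviations of size at most $\rho K$ for any fixed $\rho<1$, and that the factor must tend to $1$ as $\rho\to1$.

Against deviations of size $o(K)$, some stable lottery always has factor $0.892+o(1)$. The factor improves to $0.762+o(1)$ if larger deviations are ignored, and no constant below $1/2$ can be guaranteed in this range.

Strongly Rayleigh rounding of a Lindahl equilibrium achieves the bound $(|T|-1)/K$ for $|T|\ge2$. However, negatively correlated lotteries cannot guarantee a constant factor below one when $|T|$ may grow. Against deviations of size at most $\rho K$, neither can polynomial-time algorithms, assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

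## 1 Introduction

A basic aim of social choice is to select a representative body that no group of voters has good reason to reject. Core stability makes this precise. A group may claim a share of the seats equal to its share of the electorate, and it should be unable to fill those seats in a way that all its members prefer.

For approval ballots, much work has gone into bringing the *stability factor* down to $1$. Cheng, Jiang, Munagala and Wang [4] reached it with a lottery over committees. Gao, Sun and Vondrák [5] obtained a single committee with factor $3.651$, by sampling from strongly Rayleigh distributions attached to Lindahl equilibria. Becker, Greger and Peters [1] then reached factor $1$ with a single committee.

In [5], the strongly Rayleigh distribution is only an intermediate object. We ask how stable it is as a lottery, and whether other lotteries do better. It turns out that $1$ is the limit for single committees and for strongly Rayleigh distributions, but not for lotteries in general.

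### 1.1 ABC elections and lotteries

An *approval-based committee (ABC) election* has a set $\mathcal V$ of $n$ voters, a finite set $\mathcal C$ of candidates, approval sets $A_v\subseteq\mathcal C$, and a committee size $1\le K\le|\mathcal C|$. We write $T\succ_v R$ if $|T\cap A_v|>|R\cap A_v|$. A *lottery* is a distribution over the $K$-element subsets of $\mathcal C$.

**Definition 1.1.** Given a lottery $\Delta$ and $T\subseteq\mathcal C$, let
$$\varphi(T)=\frac1n\sum_{v\in\mathcal V}\mathbb P_{R\sim\Delta}[T\succ_v R].$$
The lottery is *stable* if $\varphi(T)<|T|/K$ for all nonempty $T$. It is *$(\lambda,L)$-stable* if $\varphi(T)\le\lambda|T|/K$ whenever $|T|\le L$.

Both notions come from [4], where $\lambda\ge1$. Throughout, we write
$$\theta_T=\frac{|T|}{K+1}.$$
To our knowledge, the strongest previous guarantee is $\varphi(T)\le\theta_T$. It is achieved by a committee in the Droop core, which can be found in polynomial time [1]. No single committee has a better factor when $K+1$ voters each approve one candidate of their own.

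**Example 1.2.** Two voters approve disjoint sets of $K$ candidates. Any fixed committee gives one of them at most $K/2$ seats, so some $T$ of size $\lfloor K/2\rfloor+1$ has $\varphi(T)\ge1/2$. The factor is about $1$. Now give the first voter a uniformly random number of seats in $\{0,\dots,K\}$, and give the second voter the rest. Then $\varphi(T)=\theta_T/2$ for every $T$.

This is the uniform strategy from General Lotto games [7, 10]. It does not extend directly. When approval sets overlap arbitrarily, there are no parties between which to move seats, and a voter's gains and losses may cancel.

### 1.2 Our Contributions and Techniques

Our main result is that the factor $1$ can be beaten in every election, while keeping the Droop guarantee against all deviations.

**Theorem 1.3.** *In every ABC election, the following hold.*

*(a) There is a lottery with $\varphi(T)\le\theta_T\cdot\min\{1,\ 0.892+2\theta_T\}$ for all $T$.*

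*(b) For each $\rho\in(0,1)$, there is a lottery with $\varphi(T)\le\theta_T$ for all $T$, and $\varphi(T)\le\left(1-\frac{(1-\rho)^3}{17}\right)\theta_T$ whenever $\theta_T\le\rho$.*

The constant improves if we require nothing of large deviations.

**Theorem 1.4.** *For every ABC election and integer $1\le L<K$, there is a lottery with $\varphi(T)\le0.762\,|T|/(K-L)$ whenever $|T|\le L$.*

The distribution used in [5], taken without scaling, also improves on the Droop guarantee for every $1\le|T|\le K$. Its gain is about one seat.

**Theorem 1.5.** *Let $(\mathbf x,\mathbf p)$ be a Lindahl equilibrium. Every strongly Rayleigh lottery with marginals at least $\mathbf x$ satisfies*
$$\varphi(T)\le\frac{|T|-1}{K}\quad\text{if }|T|\ge2,\qquad\varphi(T)\le\frac1{eK}\quad\text{if }|T|=1.$$

Next we turn to the limits. Call a lottery *negatively correlated* if $\mathbb P[i,j\in R]\le\mathbb P[i\in R]\,\mathbb P[j\in R]$ for all $i\ne j$. Single committees and strongly Rayleigh lotteries have this property.

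**Theorem 1.6.**

*(a) Let $L$ be even and let $K\ge L$ be a multiple of $L/2$. There is an election in which every $(\lambda,L)$-stable lottery has $\lambda\ge L/(2L+2)$, and every negatively correlated one has $\lambda\ge1-4L^{-1/3}$.*

*(b) For integers $K/2<L\le K$, there is an election in which every $(\lambda,L)$-stable lottery has $\lambda\ge1-2\sqrt{(K-L+1)/K}$.*

*(c) For every $K$, there is an election in which every lottery has a candidate $i$ with $\varphi(\{i\})\ge\frac1{e(K+1)}$.*

Thus, as $K\to\infty$, a factor bounded away from $1$ can be guaranteed exactly when $L/K$ stays bounded away from $1$. Part (c) shows that the constant $1/e$ in Theorem 1.5 is optimal. We do not determine the optimal factor for $1\ll L\ll K$, which lies between $1/2$ and $0.762$.

Theorems 1.3 and 1.4 are existential, and our last result explains why.

**Theorem 1.7.** *Assume the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\varepsilon,\rho\in(0,1)$. Then no randomized polynomial-time algorithm samples from a $(1-\varepsilon,\rho K)$-stable lottery in every ABC election.*

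As in [4], the minimax theorem reduces Theorem 1.3 to defending against a known weighting of the deviations. Two defenses appear in earlier work. One samples individual candidates according to their weight [4], and the other samples whole deviations [8]. We let the two compete for the same seats.

> **Sketch of the construction**
>
> 1. Sample $K$ candidates from a strongly Rayleigh distribution that matches the weighting.
> 2. Protect a uniformly random number of the heaviest sampled candidates.
> 3. Keep each other sampled candidate with a common probability $r$, where $r$ is uniform in $[0,1]$.
> 4. Fill the vacated seats with randomly drawn small deviations.

The key observation is that Steps 2 and 3 cost nothing in the worst case. They vacate a constant fraction of the seats on average, yet what remains still meets the Droop bound. Moreover, Step 4 has the most seats precisely when the thinned sample is weakest. The two defenses therefore fail in a negatively correlated way, and their failure probabilities can be multiplied.

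### 1.3 Other Related Work

Jiang, Munagala and Wang [8] obtain lotteries with factor $2$ for all monotone preferences. We borrow their sampling of whole deviations and, for Theorem 1.4, their use of dependent rounding. Song and Nguyen [12] study a different randomized core, whose constraints apply within each realized committee. Kroer and Peters [9] give a convex program for Lindahl equilibria with caps.

Cheng et al. [4, Section 1.5] note that neither Lindahl equilibria nor stable lotteries obviously yield the other. Theorem 1.5 supplies one direction for approval ballots. Its tail bound sharpens their Lemma 3 in the case of generalized binomial variables.

## 2 Preliminaries

### 2.1 Lindahl Equilibrium

A *Lindahl equilibrium* consists of $\mathbf x\in[0,1]^{\mathcal C}$ and prices $p_{vi}\ge0$ with the following properties.

- For each voter $v$, the vector $\mathbf x$ maximizes $\sum_{i\in A_v}x'_i$ over all $\mathbf x'\in[0,1]^{\mathcal C}$ with $\mathbf p_v\cdot\mathbf x'\le K/n$.
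- For each candidate $i$, we have $\sum_vp_{vi}\le1$, with equality if $x_i>0$.

An equilibrium always exists [9]. It satisfies $\|\mathbf x\|_1\le K$, so $\mathbf x$ can be raised to the marginals of a lottery.

### 2.2 Strongly Rayleigh distributions

A random set $R$ is *strongly Rayleigh* if $\mathbb E\prod_{i\in R}z_i\neq0$ whenever all $z_i$ have positive imaginary part. A *generalized binomial* variable is one distributed as a finite sum of independent Bernoulli variables.

**Fact 2.1** ([2]; see [5, Section 2.2]). *Every $\mathbf x\in[0,1]^{\mathcal C}$ with integer sum $k$ is the marginal vector of a strongly Rayleigh distribution on $k$-element sets. If $R$ is strongly Rayleigh, then it is negatively correlated, and $|R\cap F|$ is generalized binomial for every fixed $F$.*

### 2.3 The minimax reduction

When an approval set $A$ is fixed, we write $T\succ R$ for $|T\cap A|>|R\cap A|$.

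**Lemma 2.2** (following [4]). *Let $\mathcal T$ be a family of nonempty committees and $b:\mathcal T\to\mathbb R$. Suppose that for all weights $\nu_T\ge0$, not all zero, there is a random set $R$ with $|R|\le K$ such that*
$$\sum_{T\in\mathcal T}\nu_T\,\mathbb P[T\succ R]\le\sum_{T\in\mathcal T}\nu_T\,b(T)\qquad\text{for every }A\subseteq\mathcal C.$$
*Then some lottery has $\varphi(T)\le b(T)$ for all $T\in\mathcal T$.*

*Proof.* Padding $R$ to size $K$ preserves the inequality. Consider the finite zero-sum game with payoff $\frac1n|\{v:T\succ_vR\}|-b(T)$. Averaging over the voters shows that every mixed strategy for $T$ has a response with nonpositive payoff. The minimax theorem gives the lottery. ∎

## 3 Tail bounds and the Lindahl lottery

Suppose each of $N$ objects is kept with a common probability $r$, independently given $r$, where $r$ is uniform in $[0,1]$. The number kept is then uniform on $\{0,\dots,N\}$, since $\int_0^1\binom Njr^j(1-r)^{N-j}\,dr=\frac1{N+1}$. Our first bound concerns this operation.

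**Lemma 3.1.** *Let $N\le K$ be generalized binomial with mean $\mu$. Given $N$, let $Y$ be uniform on $\{0,\dots,N\}$. Then $\mu\,\mathbb P[Y<t]\le\frac{K}{K+1}\,t$ for every integer $t\ge0$.*

**Lemma 3.2.** *Let $c_1=1/e$, and let $c_t=1-1/t$ for $t\ge2$. If $N$ is generalized binomial with mean $\mu$, then $\mu\,\mathbb P[N<t]\le c_t\,t$ for every integer $t\ge1$.*

Both lemmas are proved in Appendix A. Note that $c_t$ is increasing in $t$.

*Proof of Theorem 1.5.* Put $b=K/n$ and $p_v(T)=\sum_{i\in T}p_{vi}$. Since $\sum_vp_v(T)\le|T|$, it suffices to show that every voter satisfies
$$\mathbb P[T\succ_vR]\le c_{|T|}\,p_v(T)/b.\tag{3.1}$$

Let $Q=\{i\in A_v:x_i=1\}$, $k=|Q|$ and $t=|T\cap A_v|$. We always have $Q\subseteq R$, so we may assume $j:=t-k\ge1$. Let $q$ be the lowest price that $v$ faces in $A_v\setminus Q$.

The optimality of $\mathbf x$ for $v$ has three consequences: $q>0$, the whole budget $b$ is spent on $A_v$, and $p_{vi}\le q$ whenever $i\in A_v$ and $x_i>0$. If any of these failed, $v$ could gain by buying more of a candidate in $A_v\setminus Q$ of price $q$. With $P=p_v(Q)$ and $\mu=\sum_{i\in A_v\setminus Q}x_i$, we get
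$$b=P+\mu q\le(k+\mu)q,\qquad p_v(T)\ge P+jq.$$
The second inequality holds because $Q$ consists of $k$ cheapest approved candidates.

If $j\ge\mu$, then $p_v(T)/b\ge1+(j-\mu)q/b\ge t/(k+\mu)$. The variable $|R\cap A_v|$ has mean at least $k+\mu$. By Lemma 3.2, it is below $t$ with probability at most $c_t\,t/(k+\mu)$.

If $j<\mu$, then $p_v(T)/b\ge j/\mu$. The variable $|R\cap(A_v\setminus Q)|$ has mean at least $\mu$. By Lemma 3.2, it is below $j$ with probability at most $c_j\,j/\mu$.

Since $j\le t\le|T|$, both cases give (3.1). ∎

## 4 Construction and analysis of lotteries with factor below one

### 4.1 Key Steps in the Construction

Fix weights $\nu_T\ge0$ on the nonempty committees and a threshold $\rho\in(0,1)$. Call $T$ *small* if $\theta_T\le\rho$. Each small $T$ has a discount $\beta_T>0$, to be chosen in Section 4.2. All other committees have $\beta_T=1$. Define
$$y_i=\sum_{T\ni i}\nu_T\beta_T,\qquad\eta=\sum_{T\text{ small}}\nu_T\theta_T.$$

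If at most $K$ candidates have $y_i>0$, let $R$ consist of them. No committee of positive weight is preferred to this $R$, so we disregard this case from now on.

Number the candidates so that $y_1\ge y_2\ge\cdots$. Choose $h>0$ such that the numbers $x_i=\min\{1,y_i/h\}$ sum to $K$. The candidates with $x_i=1$ are $1,\dots,k$ for some $0\le k\le K-1$. All random choices below are independent.

> **Construction of $R$**
>
> 1. Sample a strongly Rayleigh set $W$ of size $K$ with marginals $\mathbf x$, and list it by increasing index.
> 2. Draw $a$ uniformly from $\{0,\dots,K-1\}$, and draw $r,U_1,\dots,U_K$ uniformly from $[0,1]$.
> 3. Put the $\ell$-th member of $W$ into $R_1$ if $\ell\le a$ or $U_\ell\le r$. Let $d=K-|R_1|$.
> 4. Draw an infinite sequence of small committees, each with probability proportional to $\nu$. Write out their members one committee after another, keeping repetitions. Let $R_2$ be the set of the first $d$ entries of this list. (If $\eta=0$, let $R_2=\emptyset$.)
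> 5. Return $R=R_1\cup R_2$, which has at most $K$ members.

We first analyze $R_1$ alone.

**Lemma 4.1.** *For every approval set $A$, we have $\sum_T\nu_T\beta_T\,\mathbb P[T\succ R_1]\le\sum_T\nu_T\beta_T\theta_T$.*

*Proof.* Let $h_a=\max\{y_{a+1},h\}$. We claim that
$$\sum_T\nu_T\beta_T\,\mathbb P[T\succ R_1\mid a]\le\frac{K}{K+1}\,h_a.\tag{4.1}$$

Suppose first that $a\le k$, so that $R_1$ contains the candidates $1,\dots,a$. Let $F=A\setminus\{1,\dots,a\}$. Then $T\succ R_1$ implies $|R_1\cap F|<|T\cap F|$.

The variable $N=|W\cap F|$ is generalized binomial. Given $N$, the count $|R_1\cap F|$ is uniform on $\{0,\dots,N\}$. Also $x_i\ge y_i/h_a$ for all $i>a$, so
$$\sum_T\nu_T\beta_T|T\cap F|=\sum_{i\in F}y_i\le h_a\,\mathbb EN.$$
If $\mathbb EN=0$, the left side of (4.1) vanishes. Otherwise (4.1) follows from Lemma 3.1.

Increasing $a$ beyond $k$ only enlarges $R_1$, and leaves $h_a=h$ unchanged. So (4.1) holds for all $a$.

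Finally, $\sum_{i>k}y_i=(K-k)h$, and therefore
$$\sum_{a=0}^{K-1}h_a=\sum_iy_i=(K+1)\sum_T\nu_T\beta_T\theta_T.$$
Averaging (4.1) over $a$ proves the lemma. ∎

Now we analyze Step 4. Define the positive decreasing functions
$$\psi(\alpha)=\int_0^1e^{-\alpha s}\,ds=\frac{1-e^{-\alpha}}{\alpha},\qquad\Psi(\alpha)=\int_0^1\psi(\alpha s)\,ds=\frac1\alpha\int_0^\alpha\psi.$$
Let $\mathcal F$ be a nonempty family of small committees of positive weight. Define $\tau_{\mathcal F}$ so that the first drawn member of $\mathcal F$ ends at position $(K+1)\tau_{\mathcal F}$ of the list. Put
$$z(\mathcal F)=\mathbb P\big[d<(K+1)\tau_{\mathcal F}\big].$$
Outside this event, $R_2$ contains a whole member of $\mathcal F$.

**Lemma 4.2.** *Let $\alpha=\frac1\eta\sum_{T\in\mathcal F}\nu_T$ and $w=\frac1\eta\sum_{T\in\mathcal F}\nu_T\theta_T\in(0,1]$. Then*
$$z(\mathcal F)\le\Psi(\alpha)+w\,\psi(\alpha)\qquad\text{and}\qquad z(\mathcal F)\le1-\frac{(1-\rho)^3}{3e}\min\{\alpha,1\}.$$

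*Proof.* Write $\tau=\tau_{\mathcal F}$. Given $a$, the variable $d$ is uniform on $\{0,\dots,K-a\}$. So, given $a$ and $\tau$, the event has probability $\min\{1,\tau/s_a\}$, where $s_a=\frac{K-a+1}{K+1}\ge\frac{K-a}K$. Comparing the average over $a$ with an integral gives
$$z(\mathcal F)\le\int_0^1\frac{\mathbb E\min\{\tau,s\}}{s}\,ds.\tag{4.2}$$

Write $\tau=X+\theta$. Here $X$ is the sum of $\theta_T$ over the draws preceding the first member of $\mathcal F$, and $\theta$ is the contribution of that member. These variables are independent, and
$$m:=\mathbb EX=\frac{1-w}\alpha,\qquad\mathbb E\theta=\frac w\alpha,\qquad\mathbb E\tau=\frac1\alpha.$$

We use a standard property of geometric sums (cf. [3]). Restarting the draws when the running sum first exceeds $t$ shows that $\mathbb P[X>t+u]\ge\mathbb P[X>t]\,\mathbb P[X>u]$ for $t,u\ge0$. Let $H(t)=\mathbb E(X-t)_+$. Integrating over $u$ gives $H(t)\ge-mH'(t)$ for almost every $t\ge0$. Since $H(0)=m$, it follows that
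$$H(t)\ge me^{-t/m}\qquad(t\ge0),\tag{4.3}$$
where the right side is read as $0$ if $m=0$.

Consequently, for every $\zeta\ge0$ and every real $t$,
$$H(t)\ge e^{-\zeta}\big(m(1+\zeta)-t\big).$$
For $t\ge0$, this is a tangent line to the bound (4.3). For $t<0$, it follows from $H(t)=m-t$ and $e^{-\zeta}(1+\zeta)\le1$.

Take $\zeta=\alpha s$ and $t=s-\theta$, and average over $\theta$. This gives $\mathbb E(\tau-s)_+\ge e^{-\alpha s}(1/\alpha-ws)$. Hence
$$\frac{\mathbb E\min\{\tau,s\}}s=\frac{1/\alpha-\mathbb E(\tau-s)_+}s\le\psi(\alpha s)+we^{-\alpha s},$$
and (4.2) yields the first bound.

For the second bound, let $s=\rho+t$ with $0\le t\le1-\rho$. By (4.3) and $m\le1/\alpha$, we have $\mathbb E\min\{X,t\}=m-H(t)\le t\,\psi(\alpha t)$. By convexity, $\psi(u)\le1-u/e$ on $[0,1]$. Since $\theta\le\rho$,
$$\mathbb E\min\{\tau,s\}\le\rho+t\,\psi(\alpha t)\le s-\frac{t^2}{e}\min\{\alpha,1\}.$$
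So the integrand in (4.2) is at most $1-(s-\rho)_+^2\min\{\alpha,1\}/e$ for all $s\in(0,1]$. Integrating finishes the proof. ∎

The next lemma combines the two parts of $R$.

**Lemma 4.3.** *Let $c\ge0$. Suppose that every sequence $T_1,\dots,T_j$ of distinct small committees of positive weight satisfies*
$$\sum_{i=1}^j\nu_{T_i}\Big(z(\{T_1,\dots,T_i\})-\beta_{T_i}\Big)\le c\,\eta.\tag{4.4}$$
*Then, for every approval set $A$,*
$$\sum_T\nu_T\,\mathbb P[T\succ R]\le\sum_{T\text{ small}}\nu_T(\beta_T+c)\,\theta_T+\sum_{T\text{ not small}}\nu_T\theta_T.$$

*Proof.* List the small committees of positive weight as $T_1,\dots,T_J$, by decreasing $|T\cap A|$. Put $\mathcal F_j=\{T_1,\dots,T_j\}$ and $q_j=\mathbb P[T_j\succ R_1]$. Then $1\ge q_1\ge\dots\ge q_J\ge q_{J+1}:=0$.

If $T_j\succ R$, then both $T_j\succ R_1$ and $d<(K+1)\tau_{\mathcal F_j}$. Condition on $W$ and on the list in Step 4. The set $R_1$ is then an increasing function of the independent variables $a,r,-U_1,\dots,-U_K$. The first event is decreasing in these variables, and the second is increasing.

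Harris's inequality [6] says that an increasing event and a decreasing event in independent real variables are negatively correlated. So the conditional probability of both events is at most the product of their conditional probabilities. The first factor depends only on $W$, and the second only on the list. These are independent, so
$$\mathbb P[T_j\succ R]\le q_j\,z(\mathcal F_j).$$

Multiply (4.4) by $q_j-q_{j+1}$ and sum over $j$. This gives $\sum_j\nu_{T_j}q_j\big(z(\mathcal F_j)-\beta_{T_j}\big)\le c\eta$. For committees that are not small, we use $\mathbb P[T\succ R]\le\mathbb P[T\succ R_1]$. Altogether,
$$\sum_T\nu_T\,\mathbb P[T\succ R]\le\sum_T\nu_T\beta_T\,\mathbb P[T\succ R_1]+c\eta.$$
Now apply Lemma 4.1 and the definition of $\eta$. ∎

### 4.2 The Full Construction

*Proof of Theorem 1.3.* By Lemmas 2.2 and 4.3, it remains to choose $\beta_T$ and $c$, independently of $\nu$, so that (4.4) holds. Fix a sequence $T_1,\dots,T_j$. Let $\alpha_i,w_i$ be the parameters of $\{T_1,\dots,T_i\}$ in Lemma 4.2, and set $\alpha_0=0$. Then $\nu_{T_i}=\eta(\alpha_i-\alpha_{i-1})$ and $w_i\le w_j\le1$.

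(a) Define
$$\beta_0=\Psi(1)=0.7965\ldots,\qquad\lambda_0=\int_0^1\Psi=\sum_{\ell\ge1}\frac{(-1)^{\ell+1}}{\ell^2\,\ell!}=0.8912\ldots$$
Take $\rho=(1-\lambda_0)/2$ and $c=\lambda_0-\beta_0$, and let $\beta_T=\beta_0+2\theta_T$ for small $T$. By the first bound of Lemma 4.2 and the monotonicity of $\Psi$ and $\psi$, the left side of (4.4) is at most $\eta\,G(\alpha_j)$, where
$$G(\alpha)=\int_0^\alpha(\Psi-\beta_0)+w_j\left(\int_0^\alpha\psi-2\right).$$

The first integral is maximized at $\alpha=1$, where it equals $c$. Since $\int_0^4\psi=1.967\ldots<2$, we have $G\le c$ on $[0,4]$. For $\alpha\ge4$,
$$G'(\alpha)\le\Psi(4)+\psi(4)-\beta_0<\tfrac12+\tfrac14-\beta_0<0.$$
So (4.4) holds, and the resulting bound is $\varphi(T)\le\theta_T\min\{1,\lambda_0+2\theta_T\}$.

(b) Take $c=(1-\rho)^3/(6e)$, and let $\beta_T=1-2c$ for small $T$. By the second bound of Lemma 4.2, the left side of (4.4) is at most $\eta\int_0^\infty2c\,(1-\alpha)_+\,d\alpha=c\eta$. Small committees therefore get the factor $\beta_T+c=1-c$. Since $6e<17$, the claim follows. ∎

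### 4.3 Deviations of Bounded Size

When only deviations of size at most $L$ count, we can reserve $L$ seats for rounding and optimize how the other seats are split. We use the following rounding step, as in [8, Section 2.2].

**Lemma 4.4.** *Given finitely many sizes $\ell_T\in(0,L]$ and numbers $\pi_T\in[0,1]$, there is a random selection of total size at most $\sum_T\pi_T\ell_T+L$ that misses each family $\mathcal F$ with probability at most $\prod_{T\in\mathcal F}(1-\pi_T)$.*

*Proof.* While two coordinates of $\pi$ are fractional, move them by a mean-zero random step that preserves $\sum_T\pi_T\ell_T$ and makes one of them integral. Each product $\prod_{T\in\mathcal F}(1-\pi_T)$ is concave along such a line, so its expectation does not increase. At the end, round up the remaining fractional coordinate, if there is one. ∎

*Proof of Theorem 1.4.* Let $\lambda=0.762$. Take weights on the nonempty committees of size at most $L$, scaled so that $\sum_T\nu_T|T|=K-L$. By Lemma 2.2, we need a random $R$ with $|R|\le K$ and $\sum_T\nu_T\,\mathbb P[T\succ R]\le\lambda$ for every $A$.

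Put $y_i=\sum_{T\ni i}\nu_T$, $Q=\{i:y_i\ge1\}$ and $B=K-L-|Q|$. Then $\sum_{i\notin Q}y_i\le B\le|\mathcal C\setminus Q|$. So there is a strongly Rayleigh set $W\subseteq\mathcal C\setminus Q$ of size $B$ with marginals at least $y_i$. Independently, draw $s\in[0,1]$ with density
$$\frac{\kappa}{1-\lambda s},\qquad\text{where }\kappa=\frac{\lambda}{-\ln(1-\lambda)}.$$
Given $s$, form the following two sets independently.

- $R_1$ is a uniformly random subset of $W$ of size $\lceil(1-s)B\rceil$.
- $R_2$ is the union of the sets $T\setminus Q$ selected by Lemma 4.4. We apply the lemma to all $T\not\subseteq Q$, with $\ell_T=|T\setminus Q|$ and $\pi_T=\min\{1,s\nu_T\}$.

Let $R=Q\cup R_1\cup R_2$. Since $|R_2|\le sB+L$, we have $|R|<|Q|+B+L+1=K+1$.

Fix $A$, and let $F=A\setminus Q$. Call $T$ *live* if $|T\cap F|>|R_1\cap F|$, and let $M$ be the total weight of the live committees. Only live committees can be preferred to $R$.

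If $s$ were uniform, then $|R_1|$ would stochastically dominate a uniform variable on $\{0,\dots,B\}$. A random subset of $W$ of that uniform size is exactly the thinning from Section 3. Since $\sum_T\nu_T|T\cap F|\le\mathbb E|W\cap F|$, Lemma 3.1 gives
$$\int_0^1\mathbb E[M\mid s]\,ds\le1.\tag{4.5}$$

Now condition on $s$ and $R_1$, and list the live committees as $T_1,T_2,\dots$ by decreasing $|T\cap F|$. If $T_j\succ R$, then none of $T_1,\dots,T_j$ was selected. As $1-\pi_T\le e^{-s\nu_T}$, the expected weight of the committees preferred to $R$ is at most
$$\begin{aligned}\sum_j\nu_{T_j}e^{-s(\nu_{T_1}+\dots+\nu_{T_j})}&\le\int_0^Me^{-su}\,du\\&\le(1-\lambda s)M+\int_0^\infty\big(e^{-su}-(1-\lambda s)\big)_+\,du\\&=(1-\lambda s)M+\lambda+\frac{(1-\lambda s)\ln(1-\lambda s)}s.\end{aligned}$$
Averaging against the density of $s$ and using (4.5), we obtain
$$\sum_T\nu_T\,\mathbb P[T\succ R]\le\kappa+\lambda+\kappa\int_0^1\frac{\ln(1-\lambda s)}s\,ds=\lambda+\kappa\Big(1-\sum_{\ell\ge1}\frac{\lambda^\ell}{\ell^2}\Big).$$
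For $\lambda=0.762$, the first twelve terms of the series sum to $1.0003\ldots$, so the right side is at most $\lambda$. ∎

## 5 Lower bounds and hardness

### 5.1 Lower Bounds

*Proof of Theorem 1.6.* (a) Let $\mu=L/2$. Take $K/\mu$ voters who approve disjoint sets of $K$ candidates. Under any lottery, some voter has a number of seats $N$ with $\mathbb EN\le\mu$. Applying $(\lambda,L)$-stability to $t\le L$ of her candidates gives $\mathbb P[N<t]\le\lambda t/\mu$. Therefore
$$\mu\ge\sum_{t=1}^{2\mu}\mathbb P[N\ge t]\ge2\mu-\lambda(2\mu+1),$$
which is the first bound.

If the lottery is negatively correlated, then $\operatorname{Var}N\le\mu$. Let $t=\mu+\lceil\mu^{2/3}\rceil\le L$. Chebyshev's inequality gives $\mathbb P[N<t]\ge1-\mu^{-1/3}$, so
$$\lambda\ge\frac{1-\mu^{-1/3}}{1+2\mu^{-1/3}}\ge1-3\mu^{-1/3}\ge1-4L^{-1/3}.$$

(b) Let $\delta=(K-L+1)/K$. We may assume $\delta<1$ and $\lambda\le1$. Take two parties with $K$ candidates each. A fraction $\alpha$ of the voters approve the first party, and the rest approve the second. Let $N$ be the number of seats of the first party.

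Stability against $K-L+1\le L$ candidates of the first party gives $\mathbb P[N\le K-L]\le\delta/\alpha$. When $N>K-L$, the second party's voters prefer any $L$ of their own candidates. Hence $\lambda\ge(1-\alpha)(1-\delta/\alpha)$. This exceeds $1-2\sqrt\delta$ for rational $\alpha$ close enough to $\sqrt\delta$.

(c) Take $(K+1)h$ candidates, and one voter for each $h$-element approval set. All committees leave the same fraction of voters with no approved member. As $h\to\infty$, this fraction tends to $(K/(K+1))^K>1/e$. Each such voter prefers $h$ singletons to the committee. So $\sum_i\varphi(\{i\})\ge h/e$ for large $h$, and averaging over $i$ gives the claim. ∎

### 5.2 Hardness of Beating Factor One

In a regular graph, with loops and parallel edges allowed, the *expansion* of a vertex set $S$ is the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

**Small-Set Expansion Hypothesis** [11]. *For every $\xi>0$, there is $\delta\in(0,\xi]$ such that the following two cases are NP-hard to distinguish, for a regular graph on a vertex set $U$ with $\delta|U|$ an integer.*

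- *Yes: some set of size $\delta|U|$ has expansion at most $\xi$.*
- *No: every set of size $\delta|U|$ has expansion at least $1-\xi$.*

In our reduction, each voter approves samples from many independent neighborhoods. Beating factor $1$ on a Yes instance requires committees that concentrate on some neighborhoods. On a No instance, no committee does this.

*Proof of Theorem 1.7.* We may take $\varepsilon$ rational. Put $\gamma=\varepsilon/16$, and fix an integer $M\ge\max\{1/\rho,1/\gamma\}$. Define
$$\sigma=\gamma^3/2,\qquad D=\lceil M/\sigma\rceil,\qquad B=\lceil M+2M^2/\sigma\rceil,\qquad\xi=\sigma/(4B^2).$$
Let $\delta\le\xi$ be given by the hypothesis. We may assume $\delta|U|\ge2$. Put $h=\lfloor(1-3\gamma)/(M\delta)\rfloor$. Since $M\delta\le\gamma$,
$$1-4\gamma\le hM\delta\le1-3\gamma.$$

**The election.** The candidates are $U\times[D]$, and $K=M\delta|U|D$. There is one voter for each of the equally likely outcomes of the following experiment. Choose $v_1,\dots,v_h\in U$ independently and uniformly. For each $j$, choose independent random neighbors $u_{j1},\dots,u_{jD}$ of $v_j$. The voter approves all the pairs $(u_{j\ell},\ell)$. As $h$ and $D$ are constants, the election has polynomial size.

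For a committee $R$ of size $K$, let $f(u)=\frac1D|\{\ell:(u,\ell)\in R\}|$. Let $g(v)$ be the average of $f$ over the neighbors of $v$. For a uniformly random vertex, $\mathbb Ef=\mathbb Eg=M\delta$. Call $R$ *flat* if $\mathbb Eg^2\le\sigma\delta$. Flatness can be checked in polynomial time.

**In the No case, every committee is flat.** Let $e(S,S')$ be the probability that a random directed edge goes from $S$ to $S'$. Then $e(S,S)\le\xi\delta$ whenever $|S|=\delta|U|$.

Suppose $|J|=B\delta|U|$. A random $\delta|U|$-element subset of $J$ contains any given edge inside $J$ with probability at least $1/(2B^2)$. Hence $e(J,J)\le2B^2\xi\delta=\sigma\delta/2$.

Let $S=\{v:g(v)>\sigma/(2M)\}$. By Markov's inequality, $|S|\le(2M^2/\sigma)\,\delta|U|$. With $S$ held fixed, $\mathbb E[g\mathbf 1_S]$ is linear in $f$. So it is at most $e(S,S')$ for some $S'$ of size $M\delta|U|$. The union $S\cup S'$ lies in a set $J$ as above, and $g\le1$. Therefore
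$$\mathbb Eg^2\le\frac\sigma{2M}\,\mathbb Eg+e(J,J)\le\sigma\delta.$$

**In the Yes case, one deviation attracts many voters against every flat committee.** Let $S$ be the set of small expansion, and let $T=S\times[D]$. Then $|T|=K/M\le\rho K$.

Fix a flat $R$. For a random voter, put $Z_j=\frac1D|\{\ell:(u_{j\ell},\ell)\in R\}|$. The voter approves at most $D\sum_jZ_j$ members of $R$. The $Z_j$ are independent. Given $v_j$, the variable $Z_j$ has mean $g(v_j)$ and variance at most $g(v_j)/D$. Thus
$$\mathbb EZ_j=M\delta,\qquad\mathbb EZ_j^2\le\sigma\delta+M\delta/D\le\gamma^3\delta.$$
Let $E_j$ be the intersection of the following two independent events.

1. The vertex $v_j$ lies in $S$, at least $(1-\gamma)D$ of the $u_{j\ell}$ lie in $S$, and $Z_j\le\gamma$. By Markov's inequality, this has probability at least $\delta(1-\xi/\gamma)-\gamma\delta\ge\delta(1-2\gamma)$.
2. No other $v_i$ lies in $S$, and $\sum_{i\ne j}Z_i<1-2\gamma$. By a union bound and Chebyshev's inequality, this has probability at least $1-h\delta-h\gamma\delta$. That is at least $1-2\gamma$, since $h\delta\le1/M\le\gamma$.

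The events $E_j$ are disjoint. On each of them, the voter approves at least $(1-\gamma)D$ members of $T$ and fewer members of $R$. So the fraction of voters who prefer $T$ to $R$ is at least
$$h\delta(1-2\gamma)^2\ge\frac{1-8\gamma}M=\frac{1-\varepsilon/2}M.$$

**Conclusion.** A $(1-\varepsilon,\rho K)$-stable lottery has $\varphi(T)\le(1-\varepsilon)/M$. In the Yes case, its outcome is therefore flat with probability at most $\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\varepsilon/2$. In the No case, it is always flat. Hence $O(1/\varepsilon)$ samples distinguish the two cases with constant probability, and a polynomial-time sampler would give $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## References

[1] P. Becker, M. Greger and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.

[2] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

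[3] M. Brown. Error bounds for exponential approximations of geometric convolutions. *Ann. Probab.* 18, 1990.

[4] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *EC*, 2019. arXiv:1905.04438.

[5] D. Gao, Y. Sun and J. Vondrák. Computation of approximately stable committees in approval-based elections. arXiv:2508.00130, 2025.

[6] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[7] S. Hart. Discrete Colonel Blotto and General Lotto games. *Int. J. Game Theory* 36, 2008.

[8] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020. arXiv:1910.14008.

[9] C. Kroer and D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. *J. ACM*, 2026. arXiv:2503.16414.

[10] R. B. Myerson. Incentives to cultivate favored minorities under alternative electoral systems. *Amer. Polit. Sci. Rev.* 87, 1993.

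[11] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.

[12] H. Song and T. Nguyen. Ordinal Lindahl equilibrium for voting. arXiv:2603.04312, 2026.

## Appendix A. Proofs of the Tail Bounds

Write $N=\sum_iX_i$ with independent $X_i\sim\operatorname{Ber}(p_i)$, and let $f_j=\mathbb P[N=j]$. Both lemmas are trivial if $\mu=0$, so assume $\mu>0$.

*Proof of Lemma 3.1.* At most $K$ of the $p_i$ are nonzero. With $p=\mu/K$, the AM–GM inequality gives $\mathbb Ez^N\le(1-p+pz)^K$ for $z\in[0,1]$. Hence
$$\mathbb P[Y<t]\le t\,\mathbb E\frac1{N+1}=t\int_0^1\mathbb Ez^N\,dz\le\frac t{(K+1)p}.$$
Multiplying by $\mu=Kp$ gives the claim. ∎

*Proof of Lemma 3.2.* For $t=1$, we have $\mu f_0\le\mu e^{-\mu}\le1/e$. For $t\ge2$, put $s=t-1$ and $F=\mathbb P[N\le s]$. We must show that $\mu F\le s$, and we may assume $\mu>s$.

**The case $s\ge2$.** For every integer $k$,
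$$\mu\,\mathbb P[N\le k]\le\sum_ip_i\,\mathbb P[N-X_i\le k]=\sum_{j\le k+1}jf_j.$$
Apply this with $k=s$ and with $k=s+1$. Using $\sum_{j\le s}jf_j\le sF$ and $\mu>s$, we get
$$(\mu-s)F\le(s+1)f_{s+1},\qquad(\mu-s)F\le f_{s+1}+(s+2)f_{s+2}.$$
The average of these inequalities is
$$(\mu-s)F\le\frac{s+2}2\,(f_{s+1}+f_{s+2})\le s(1-F),$$
which gives $\mu F\le s$.

**The case $s=1$.** By continuity, we may assume that all $p_i<1$. Put $r_i=p_i/(1-p_i)$ and
$$S=\sum_{i<j}(1-p_i-p_j)_+\,r_ir_j.$$
Since $(1-p_i-p_j)_+\le(1-p_i)(1-p_j)$, we have $S\le\mu^2/2$.

For each $i$, we can write $F=\mathbb P[N-X_i=0]+(1-p_i)\,\mathbb P[N-X_i=1]$. Multiplying by $p_i$ and summing gives
$$\mu F=f_1+f_0\sum_{i<j}(2-p_i-p_j)\,r_ir_j\le f_1+f_2+f_0S.$$
Since $\mu>1$, we have $\mu-p_i-p_j\ge\mu(1-p_i-p_j)_+$. Therefore
$$3f_3=f_0\sum_{i<j}r_ir_j\sum_{k\ne i,j}r_k\ge f_0\sum_{i<j}r_ir_j(\mu-p_i-p_j)\ge\mu f_0S.$$
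It follows that
$$f_0S-f_3\le f_0\,\frac{\mu^2}2\Big(1-\frac\mu3\Big)_+\le\frac23f_0.$$
Hence $\mu F\le f_0+f_1+f_2+f_3\le1$. ∎
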